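# Conservative Extensions of Weight Domains for the Deductive Verification of Weighted Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Weighted programs* have a weakest-preweighting semantics over every ω-bicontinuous monoid-module. The verification infrastructure of Ahrens, Rode, Schröer, and Katoen needs more: the natural order must be a *bi-Heyting algebra*, and quantifier elimination needs further distributive laws. We ask whether these assumptions can always be met by enlarging the domain without changing the semantics of programs.

They cannot. We construct an ω-bicontinuous module that embeds additively into no ω-bicontinuous module with binary joins, and an eight-element semiring with no *finite* bi-Heyting extension. We then characterize the domains that have an extension satisfying all the assumptions, including those for quantifier elimination. The criterion does not involve the scalars, and the extension can be built from $[0,1]$ with saturating addition. Every Archimedean domain meets the criterion. This includes every idempotent domain and every domain with a fair coin, whether or not its order is a lattice.

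## 1 Introduction

Quantitative program analyses draw their values from many kinds of algebras. Expected values are extended reals [1], network analyses are parameterized by semirings [2], affine relations are computed in lattices of subspaces [3], and trade-offs between objectives are convex sets [4]. Weighted programming [5] offers one language for such algebras, and Ahrens et al. [6] recently equipped it with a deductive verification infrastructure. Their infrastructure assumes more about the algebra than the programs do. How much of weighted programming is lost to these assumptions?

**Weight Domains.** A weighted program multiplies weights along executions and adds them across branches. Its transformers wp and wlp need only limits of monotone sequences in the *natural order*, where $x\le y$ means that $x+d=y$ for some $d$. This order need not be a lattice.

**Implications and Quantifiers.** The assertion language wHeyLo and the intermediate language wHeyVL of [6] interpret assertions by meets and joins, and assumptions by implications and coimplications. The natural order must therefore be a bi-Heyting algebra, and in particular a distributive lattice. Subspaces and convex sets fail this requirement. Quantifier elimination also requires addition and scalars to preserve meets and joins, which fails for pairs of a probability and an expected cost. We call a domain *supported* if it meets all these requirements.

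**Goals of this Paper.** A missing lattice operation need not be a real obstacle. We could add new weights that occur only in assertions and verify the unchanged program over the larger domain. We want to know when such a *conservative extension* exists. The difficulty is that the enlarged order must again be natural. Every new join needs differences to the elements below it, and all new sums must be continuous in both directions.

**Overview of Our Approach.** For the negative results, we derive laws that mention only addition but follow from the existence of lattice operations. For the positive results, we measure weights by maps into $[0,1]$, called *gauges*. We obtain the following implications between properties of ω-bicontinuous monoid-modules:

$$\text{additive halving}\Rightarrow\text{Archimedean}\Rightarrow\text{gaugeable}\Leftrightarrow\text{has a supported extension}\Rightarrow\text{has a bi-Heyting extension}.$$

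None of the one-way implications can be reversed, and the last property can fail. We do not characterize that last property on its own.

**Contributions.**

- We construct a domain with no bi-Heyting extension (Theorem 3.2), and a finite commutative semiring with no finite one (Theorem 3.3 and Example 3.4).
- We prove that a domain has a supported extension if and only if it is gaugeable (Theorem 4.2). For finite domains, the test is in NP and the extension can be chosen finite.
- We prove that all Archimedean domains are gaugeable (Theorem 5.2), and apply this to subspaces, Pareto sets, and expectation pairs.

## 2 Weight Domains and Their Conservative Extensions

We use the setting of [5, 6], but write $+,\le,\wedge,\vee$ for $\oplus,\sqsubseteq,\sqcap,\sqcup$. The $n$-fold sum of $x$ is $nx$. A *chain* is an ascending or descending sequence, and its *limit* is its supremum or infimum, respectively. All proofs are in the appendices.

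### 2.1 Weight Domains

**Definition 2.1 (Domain).** A *domain* over a monoid $M$ is a commutative monoid $(W,+,0)$ with an action $\otimes$ of $M$ by monoid endomorphisms, such that

- the natural order is a partial order with a greatest element $\top$, and
- every chain has a limit, and the maps $x\mapsto x+c$ and $x\mapsto m\otimes x$ preserve these limits.

These are the ω-bicontinuous monoid-modules of [6]. A *weighting* maps program states to $W$. The transformers $\mathrm{wp}[\![C]\!]$ and $\mathrm{wlp}[\![C]\!]$ on weightings interpret assignment by substitution, sequencing by composition, conditionals by case distinction, branching by $+$, and weighing by $\otimes$. For a loop, they take the limit of the iterates of its characteristic function, starting from $0$ and $\top$, respectively.

### 2.2 Supported Domains

A domain is *bi-Heyting* if its natural order is a lattice with operations $\to$ and $\leftarrow$ such that

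$$a\wedge x\le b\iff x\le (a\to b),\qquad b\le a\vee x\iff (a\leftarrow b)\le x.$$

**Definition 2.2 (Supported Domain).** A domain is *supported* if it is bi-Heyting and all maps $x\mapsto x+c$ and $x\mapsto m\otimes x$ preserve binary meets and joins.

The preservation conditions are called W+, Wx, and extra in [6], where they are shown to make quantifier elimination sound. They are also necessary.

**Proposition 2.3.** Over a bi-Heyting domain, the procedures $\mathsf{qelim}^\downarrow$ and $\mathsf{qelim}^\uparrow$ of [6] preserve and reflect validity and covalidity, respectively, if and only if the domain is supported.

### 2.3 Conservative Extensions

**Definition 2.4 (Extension).** Let $W$ and $V$ be domains over $M$. A *conservative extension*, or *extension* for short, is a map $e\colon W\to V$ that preserves $0$, $\top$, $+$, $\otimes$, and limits of chains, and for which $e(x)\le e(y)$ implies $x\le y$. It is bi-Heyting, supported, or finite if $V$ is.

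**Lemma 2.5 (Conservativity).** For every extension $e$, program $C$, and weighting $f$,

$$e\circ\mathrm{wp}[\![C]\!](f)=\mathrm{wp}[\![C]\!](e\circ f)\quad\text{and}\quad e\circ\mathrm{wlp}[\![C]\!](f)=\mathrm{wlp}[\![C]\!](e\circ f).$$

Thus a lower or upper bound holds over $W$ exactly when its image holds over $V$. A proof over $V$ may use invariants whose values lie outside $e(W)$.

## 3 Obstructions to Bi-Heyting Extensions

### 3.1 The Splitting Law

Suppose that $2a=2u$ and let $j=a\vee u$. If addition preserves joins, then $j+a=j+u$, so $a$ and $u$ become equal after adding a bounded weight. In a general bi-Heyting domain this calculation fails. It can be recovered in the limit when $a$ and $u$ split into ever smaller pieces with the same property.

**Theorem 3.1 (Splitting Law).** Let $V$ be a domain with binary joins. Let $(u_k)_{k\in\mathbb N}$ and $(a_w)_{w\in\{0,1\}^*}$ be elements of $V$ with

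$$u_k=2u_{k+1},\qquad a_w=a_{w0}+a_{w1},\qquad 2a_w=2u_{|w|}.$$

Then $a_\epsilon+3u_0=4u_0$.

The proof compares $2^k$ joins at level $k$ with their translates by $u_k$. Each comparison needs a spare summand $u_k$, and these would add up to $u_0$. However, one spare summand can be reused for many comparisons, so the total error vanishes in the limit. Neither meets nor distributivity are needed.

### 3.2 The Ball Module

Let $\mathfrak B$ be the group of measurable subsets of $[0,1]$ modulo null sets, under symmetric difference, and let $\lambda$ be Lebesgue measure. We make $R=\mathbb F_2\times\mathfrak B$ a commutative ring with a complete submultiplicative norm:

$$(i,A)(j,B)=(ij,\ iB+jA),\qquad \|(i,A)\|=i+\lambda(A)\quad (i\in\{0,1\}).$$

The *ball module* is

$$W_{\mathrm{ball}}=\{(r,g)\in[0,\infty)\times R\ \mid\ \|g\|\le r\}\cup\{\top\}.$$

Addition is componentwise, and $\top$ is absorbing. The scalars are the pairs $(r,g)$, acting by componentwise multiplication. Zero sends $\top$ to $0$, and every other scalar fixes $\top$. With the zero ring in place of $R$, this is the probability module of [6]. In $W_{\mathrm{ball}}$, a weight also carries a parity record whose size is bounded by its mass.

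**Theorem 3.2 (No Bi-Heyting Extension).** $W_{\mathrm{ball}}$ is a domain. No additive map from $W_{\mathrm{ball}}$ to a domain with binary joins is injective. In particular, $W_{\mathrm{ball}}$ has no bi-Heyting extension.

The map is not required to preserve scalars, limits, or $\top$. Dropping these requirements from Definition 2.4 would therefore not remove the obstruction.

### 3.3 Finite Domains

A finite domain is bi-Heyting exactly when its order is a distributive lattice. Here distributivity imposes a law of its own.

**Theorem 3.3 (Tripling Law).** In a finite commutative monoid whose natural order is a distributive lattice, $2a=2b$ implies $3a=3b$.

**Example 3.4.** Consider the semiring that counts executions and records whether an odd number of them is marked. Its elements are $(0,0)$ and the pairs $(n,i)$ with $n\ge1$ and $i\in\mathbb F_2$. Addition is componentwise, and $(n,i)(m,j)=(nm,nj+mi)$. Identifying all pairs with $n\ge4$ gives a commutative semiring with eight elements, which is a domain over its multiplicative monoid.

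For $a=(1,0)$ and $b=(1,1)$, we have $2a=2b$ and $3a\ne3b$. Hence this domain has no finite bi-Heyting extension.

## 4 Supported Extensions via Gauges

Let $\mathbb S$ be the interval $[0,1]$ with the saturating addition $r\boxplus s=\min(1,r+s)$. Its natural order is the usual one.

**Definition 4.1 (Gauges).** A *fact* of a domain $W$ is a true statement of the form "$x+y=z$", "$(x_n)$ ascends to $x$", or "$(x_n)$ descends to $x$". A *gauge* is a map $\mu\colon W\to\mathbb S$ with $\mu(0)=0$. It *respects* a fact if the image of that fact is true in $\mathbb S$.

We call $W$ *gaugeable* if, whenever $a\not\le b$, every countable set of facts is respected by some gauge $\mu$ with $\mu(a)>\mu(b)$.

In other words, every inequality that follows over $\mathbb S$ from countably many facts of $W$ must hold in $W$.

**Theorem 4.2 (Characterization).** A domain has a supported extension if and only if it is gaugeable. In that case, the additive monoid of the extension can be chosen to be a power of $\mathbb S$ modulo a countably complete filter.

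Gaugeability depends only on $(W,+)$. Thus the conditions Wx and extra on scalars never prevent an extension.

The extension sends a weight $x$ to the function $\mu\mapsto\mu(x)$. Weighing by $m$ becomes the assignment $\mu:=\mu(m\otimes\cdot)$ to a ghost variable, and an assignment commutes with all pointwise operations. This generalizes the upper residual-language monitor of [6]. There, the gauge of a language $\ell$ sends $L$ to $0$ if $L\subseteq\ell$ and to $1$ otherwise, and weighing by a word $a$ replaces $\ell$ by $a^{-1}\ell$. For the converse, we construct gauges on any supported domain from suitably generic prime ideals.

**Example 4.3.** One cannot ask a gauge to respect all facts at once. Take $\mathfrak B$ with *union* as addition and trivial scalars, which is a supported domain. An additive gauge has values in $\{0,1\}$. If it sends a set to $1$, repeated bisection gives sets of value $1$ that descend to $\emptyset$. So only the zero gauge respects all facts.

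**Example 4.4.** Let $W=\{0,a,b,s,\top\}$ with trivial scalars, where $2a=2b=s$ and all other sums of two nonzero elements are $\top$. Its order $0<a,b<s<\top$ is a distributive lattice. An additive gauge with $\mu(s)<1$ has $\mu(a)=\mu(b)=\mu(s)/2$, and hence $\mu(\top)=\mu(s)$. So $W$ is bi-Heyting but has no supported extension.

**Corollary 4.5 (Finite Domains).** If a finite domain has a supported extension, then it has a finite one. Deciding this from the addition table is in NP.

## 5 Archimedean Domains

Gaugeability refers to limits. We now give a sufficient condition that mentions only finite sums.

**Definition 5.1 (Archimedean Domain).** A domain is *Archimedean* if $a\le b$ holds whenever, for every $\delta>0$, there are integers $k,l\ge1$ with $l\le(1+\delta)k$ and $ka\le lb$.

**Theorem 5.2.** Every Archimedean domain is gaugeable, and hence has a supported extension.

A Hahn–Banach theorem provides enough additive maps into $[0,\infty]$, but they may be discontinuous. We use bicontinuity to show that the maps respecting any one limit are comeager among them. Baire's theorem then handles countably many limits at once.

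An *additive halving* is an additive map $h\colon W\to W$ with $h(x)+h(x)=x$ for all $x$.

**Corollary 5.3.** Every domain with an additive halving is Archimedean. In particular, a domain has a supported extension if

- its addition is idempotent, or
- it has a *fair coin*, i.e., a scalar $m$ with $(m\otimes x)+(m\otimes x)=x$ for all $x$.

The counting domain $\mathbb N^\infty$ is Archimedean but has no halving. The domain $\mathbb S$ is gaugeable but not Archimedean, since $1\boxplus1=\frac12\boxplus\frac12$. Together with Example 4.4, this shows that the implications in Section 1 are strict.

## 6 Case Studies

None of the following domains is supported. By Corollary 5.3, each has a supported extension.

**Linear Relations.** Take the subspaces of $\mathbb Q^n$, $n\ge2$, with sum as addition and matrices as scalars (cf. [3]). Chains stabilize, so this is a domain. Three lines in a plane violate distributivity. Addition is idempotent.

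**Pareto Sets.** Take the nonempty, compact, convex, downward closed subsets of $[0,1]^2$ (cf. [4]). Addition is the convex hull of the union, and scalars in $[0,1]$ act by dilation. Limits are closures of unions and intersections, and compactness shows that the operations preserve them. The square $[0,\frac12]^2$ and the two unit segments on the axes violate distributivity. Addition is idempotent.

**Expectation Pairs.** Take $[0,\infty]^2$ with componentwise addition, where finite pairs act by $(p,v)\otimes(q,w)=(pq,\ pw+vq)$. As observed in [6], the scalar $(1,1)$ does not preserve the meet of $(0,100)$ and $(1,0)$. The scalar $(\frac12,0)$ is a fair coin.

## 7 Related Work

Ahrens et al. [6] generalize the probabilistic infrastructure of [1] to the weighted programs of [5]. They check their assumptions for total orders, specific Boolean algebras, and the Why semiring. They do not consider enlarging a domain, and we know of no earlier treatment of the extension problem.

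Loomis–Sikorski representations are known for σ-complete MV-algebras [7, 8]. Abbadini [9] shows that $\mathbb R$ generates the Dedekind σ-complete ℓ-groups as an infinitary quasivariety. Naturally ordered monoids with distributive laws have been studied as divisibility semigroups [10] and GBL-algebras [11]. The necessity half of Theorem 4.2 belongs to this tradition, but assumes no cancellation, complement, or residual of addition. Its proof adapts the Rasiowa–Sikorski lemma for distributive lattices [12], Merlier's totally ordered quotients [13], and the Hölder–Clifford embedding [14]. Theorems 3.1 and 3.3 assume no distributivity of addition over the lattice operations at all.

Wehrung studies embeddings of positively ordered monoids into powers of $[0,\infty]$ [15] and of commutative monoids into refinement monoids [16]. The separation step in Theorem 5.2 is of this known kind, and we derive it from a result of Goodearl and Handelman in the form given in [17]. Our addition is the simultaneous preservation of ascending and descending limits, which wp and wlp require. Example 4.3 shows that a plain power cannot provide this.

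The ball module uses the formal-ball order [18]. Splitting an element into pieces with small multiples goes back to Day's proof that $L^p$ has no nonzero continuous linear functionals for $0<p<1$ [19].

## 8 Conclusion

The bi-Heyting assumption of wHeyVL excludes some domains of weighted programming even after conservative extension. The full assumptions, including those for quantifier elimination, can be met exactly for the gaugeable domains. These include all idempotent domains and all domains with a fair coin.

Our extensions of infinite domains are semantic, and we do not provide SMT encodings for them. We also leave open whether every finite domain has a possibly infinite bi-Heyting extension.

## References

1. P. Schröer, K. Batz, B. L. Kaminski, J.-P. Katoen, C. Matheja. A deductive verification infrastructure for probabilistic programs. *PACMPL* 7 (OOPSLA2), 2023.
2. E. Suárez Acevedo, T. Ferreira, K. Batz, O. Bøving, N. Foster, A. Silva. Weighted NetKAT. arXiv:2604.13987, 2026.
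3. M. Müller-Olm, H. Seidl. Precise interprocedural analysis through linear algebra. *POPL*, 2004.
4. L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, J.-P. Katoen. Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268, 2026.
5. K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, T. Winkler. Weighted programming. *PACMPL* 6 (OOPSLA1), 2022.
6. E. Ahrens, S. Rode, P. Schröer, J.-P. Katoen. Towards a deductive verification infrastructure for weighted programming. arXiv:2608.18971, 2026.
7. D. Mundici. Tensor products and the Loomis–Sikorski theorem for MV-algebras. *Adv. Appl. Math.* 22, 1999.
8. A. Dvurečenskij. Loomis–Sikorski theorem for σ-complete MV-algebras and ℓ-groups. *J. Austral. Math. Soc. A* 68, 2000.
9. M. Abbadini. Dedekind σ-complete ℓ-groups and Riesz spaces as varieties. arXiv:1712.04374.
10. B. Bosbach. Zur Theorie der stetigen Teilbarkeitshalbgruppen. *Semigroup Forum* 20, 1980.
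11. P. Jipsen, F. Montagna. Embedding theorems for classes of GBL-algebras. *J. Pure Appl. Algebra* 214, 2010.
12. C. Rauszer, B. Sabalski. Notes on the Rasiowa–Sikorski lemma. *Studia Logica* 34, 1975.
13. T. Merlier. Sur les demi-groupes réticulés et les o-demi-groupes. *Semigroup Forum* 2, 1971.
14. A. H. Clifford. Naturally totally ordered commutative semigroups. *Amer. J. Math.* 76, 1954.
15. F. Wehrung. Injective positively ordered monoids I, II. *J. Pure Appl. Algebra* 83, 1992.
16. F. Wehrung. Embedding simple commutative monoids into simple refinement monoids. arXiv:math/0503155.
17. E. Ortega, F. Perera, M. Rørdam. The corona factorization property, stability, and the Cuntz semigroup of a C\*-algebra. arXiv:0903.2917.
18. A. Edalat, R. Heckmann. A computational model for metric spaces. *Theoret. Comput. Sci.* 193, 1998.
19. M. M. Day. The spaces $L^p$ with $0<p<1$. *Bull. Amer. Math. Soc.* 46, 1940.

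## A Proofs of Section 2: Weight Domains and Their Conservative Extensions

We say that $x$ *absorbs* $d$ if $x+d=x$, and write $\infty x=\sup_n nx$.

**Lemma A.1.** The following hold in every domain.

1. If $x$ absorbs $d$, then every $y\ge x$ absorbs every $d'\le d$. In particular, $y$ absorbs everything below an idempotent $t\le y$.
2. The element $\infty x$ is idempotent. If $u_k=2u_{k+1}$ for all $k$, then $\inf_k u_k$ is idempotent.
3. If the domain is bi-Heyting, then countable joins and meets exist, $\wedge$ distributes over countable joins, and $\vee$ distributes over countable meets.

*Proof.* (1) Write $y=x+z$. Then $y\le y+d'\le y+d=y$.

(2) Doubling preserves limits of chains, by continuity of $+$ in each argument and a diagonal argument. Apply this to $(nx)$ and $(u_k)$.

(3) Finite partial joins and meets form chains. Distributivity follows from the adjunctions. ∎

*Proof of Proposition 2.3.* Sufficiency is the soundness theorem for quantifier elimination in [6, Section 7.2].

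For necessity, let $F$ be $(\cdot)+c$ or $m\otimes(\cdot)$, and let $p,q\in W$. Using Boolean embeddings, form a quantifier-free formula $\theta$ with value $p$ if $x=0$ and value $q$ otherwise. Let $\rho$ be the constant $F(p)\wedge F(q)$. Up to renaming, $\mathsf{qelim}^\downarrow$ maps $\rho\to F(\inf_x\theta)$ to $\rho\to F(\theta)$, which is valid. So the first formula is valid, and $F(p)\wedge F(q)\le F(p\wedge q)$. The reverse inequality is monotonicity. Joins are treated dually with $\mathsf{qelim}^\uparrow$. ∎

*Proof of Lemma 2.5.* We use induction on $C$. The loop-free constructs commute with $e$ because $e$ preserves $0$, $+$, and $\otimes$. For a loop, the induction hypothesis and the preservation of $0$ and $\top$ show that $e$ maps each iterate over $W$ to the corresponding iterate over $V$. It also preserves their limit. ∎

## B Proofs of Section 3: Obstructions to Bi-Heyting Extensions

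*Proof of Theorem 3.1.* Write $a=a_\epsilon$ and $u=u_0$. Put

$$j_w=a_w\vee u_{|w|},\qquad P_k=\sum_{|w|=k}j_w.$$

We have $j_w\le j_{w0}+j_{w1}$ and $j_w\le a_w+u_{|w|}$. Hence $(P_k)$ ascends to some $P$ with $u\le P\le a+u$. For $|w|=k$, the natural order provides $d_w$ with

$$u_k+d_w=(u_k+a_w)\vee(u_k+u_k).$$

Let $D_k=\sum_{|w|=k}d_w$.

*Upper estimate.* Both $u_k+a_w$ and $2u_k=2a_w$ lie below $a_w+j_w$. Thus $u_k+d_w\le a_w+j_w$. Summing over $|w|=k$ gives

$$u+D_k\le a+P.\tag{1}$$

*Lower estimate.* If $z+y_i\le z+d_i$ for finitely many $i$, then $z+\sum y_i\le z+\sum d_i$, by replacing one summand at a time. Fix a word $v$ of length $m\le k$. Apply this observation with $z=u_k$ to the words $w$ of length $k$ that extend $v$, first with $y_w=a_w$ and then with $y_w=u_k$. It shows that $u_k+\sum_w d_w$ lies above $a_v$ and above $u_m$, and hence above $j_v$. Summing over the $2^m$ words $v$ gives

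$$P_m\le u_{k-m}+D_k.\tag{2}$$

*Limits.* By (1) and (2), $u+P_m\le a+P+u_{k-m}$ for all $k\ge m$. Letting $k\to\infty$ replaces the last summand by $t=\inf_k u_k$. Since $t\le u\le P$, Lemma A.1 shows that $P$ absorbs $t$. Letting $m\to\infty$ now gives $u+P\le a+P$.

Add an element $z$ with $P+z=a+u$. We obtain $a+2u\le2a+u=3u$. Adding $u$ to this inequality gives $a+3u\le4u$. Adding $a$ instead gives $4u\le a+3u$. ∎

*Proof of Theorem 3.2.* The module laws follow from the ring laws and from the fact that $r=0$ forces $g=0$. The natural order on pairs is

$$(r,g)\le(s,h)\iff\|h-g\|\le s-r.$$

This is a partial order, and it is closed in the product topology. A chain of pairs with bounded first components is Cauchy. Its topological limit is its order limit, because the order is closed. An ascending chain with unbounded first components has only the upper bound $\top$. Addition and scalar multiplication are topologically continuous on pairs, and they keep first components unbounded unless the scalar is zero. Chains that are eventually $\top$ are trivial. Hence $W_{\mathrm{ball}}$ is a domain.

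Let $I_w$ be the dyadic interval with address $w$, and put

$$u_k=(2^{-k},0),\qquad a_w=\big(2^{-|w|},(0,I_w)\big).$$

These elements satisfy the equations assumed in Theorem 3.1, and so do their images under any additive map. If the target is a domain with binary joins, the map therefore identifies $a_\epsilon+3u_0=(4,(0,[0,1]))$ with $4u_0=(4,0)$. ∎

*Proof of Theorem 3.3.* We use induction on the size of the monoid $V$. For $c\ne0$, the set $c+V=\{x\mid x\ge c\}$ is a smaller monoid under $(c+x)*(c+y)=c+x+y$. Its natural order is inherited from $V$, so it is a distributive lattice. The induction hypothesis gives

$$c\ne0\ \text{ and }\ c+2x=c+2y\quad\Longrightarrow\quad c+3x=c+3y.\tag{3}$$

Let $2a=2b$. By symmetry it suffices to show $3b\le3a$.

*Case 1: $m=a\wedge b\ne0$.* Write $a=m+x$ and $b=m+y$. Apply (3) with $c=2m$, and add $m$.

*Case 2: $3a$ absorbs some $c\ne0$.* By (3), $3b\le c+3b=c+3a=3a$.

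*Case 3: otherwise.* Now $a\wedge b=0$, and no element below $3a$ absorbs a nonzero element. We show that $a+b=a\vee b$. This suffices, because then $a+b\le2a$ and $3b=2a+b\le3a$.

Choose maximal chains $0=a_0<\dots<a_k=a$ and $0=b_0<\dots<b_l=b$. We prove $a_i+b_j=a_i\vee b_j$ by induction on $i+j$. This is trivial if an index is $0$. For the step to $(i+1,j+1)$, write

$$a_{i+1}=a_i+p,\qquad b_{j+1}=b_j+q,\qquad x=a_i+b_j,\qquad J=a_{i+1}\vee b_{j+1}.$$

Here $p,q\ne0$, $p\le a$, and $J\le2a$. By distributivity, $[0,a\vee b]\cong[0,a]\times[0,b]$. By the inner induction hypothesis, $[x,J]$ therefore consists of the four distinct elements $x$, $x+p$, $x+q$, and $J=(x+p)\vee(x+q)$.

Suppose that $x+p+q=J+z$ with $z\ne0$. Write $J=x+p+r$, so that $x+r\in[x,J]$.

- If $x+r=x$, then $J=x+p$.
- If $x+r=J$, then $J$ absorbs $p$.
- If $x+r=x+q$, then $J$ absorbs $z$.

All three are impossible. Hence $x+r=x+p$ and $J=x+2p$. The same argument gives $J=x+2q$. Consequently,

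$$J+p=x+p+2q=J+q+z,\qquad J+q=x+2p+q=J+p+z.$$

So $J+p\le3a$ absorbs $2z\ne0$, a contradiction. ∎

## C Proofs of Section 4: Supported Extensions via Gauges

### C.1 From Gauges to an Extension

*Proof of Theorem 4.2, sufficiency.* Let $X$ be the set of all gauges on $W$. Call a subset of $X$ *large* if it contains all gauges that respect some countable set of facts. Large sets are closed under countable intersections.

Let $U$ consist of the functions $X\to\mathbb S$, identified when they agree on a large set, with pointwise addition. Its natural order is pointwise comparison on a large set. Countable joins and meets are computed pointwise. So are implication and coimplication, using those of the total order $[0,1]$. Addition preserves binary meets, binary joins, and limits of chains, because it does so in $\mathbb S$.

For $m\in M$, put $\mu^m(x)=\mu(m\otimes x)$ and

$$(m\otimes\varphi)(\mu)=\varphi(\mu^m).$$

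Applying $m$ to a fact gives a fact, and $\mu^m$ respects the former if and only if $\mu$ respects the latter. Thus the preimage of a large set under $\mu\mapsto\mu^m$ is large, and the operation is well defined on $U$. It is an action because $(\mu^m)^n=\mu^{mn}$, and it preserves all pointwise operations. Hence $U$ is a supported domain.

Define $e(x)(\mu)=\mu(x)$. This map preserves $0$ and $\otimes$ by definition. It preserves sums and limits because each fact is respected on a large set. If $a\not\le b$, gaugeability says that every large set contains some $\mu$ with $\mu(a)>\mu(b)$. So $e$ reflects the order.

It remains to preserve $\top$. Since $\top+\top=\top$, the element $e(\top)$ is represented by the indicator function of $X_1=\{\mu\mid\mu(\top)=1\}$. Let $V=\{\varphi\in U\mid\varphi\le e(\top)\}$. As an ordered monoid, $V$ is the same construction with $X_1$ in place of $X$. It is closed under scalars, since $m\otimes e(\top)=e(m\otimes\top)\le e(\top)$. Thus $e\colon W\to V$ is a supported extension. ∎

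### C.2 From an Extension to Gauges

We need two classical tools, which we prove in the required form (cf. [12, 14]).

**Lemma C.1 (Generic Prime Ideals).** In a bi-Heyting domain, let $a\not\le b$, and fix countably many chains. There is a prime lattice ideal $I$ with $b\in I$ and $a\notin I$ such that each of these chains has its limit in $I$ if and only if almost all its terms are in $I$.

*Proof.* We maintain a pair $p\not\le q$, starting from $(a,b)$, and treat the chains in turn. Let $(x_n)$ ascend to $x$. If $p\not\le q\vee x$, replace $q$ by $q\vee x$. Otherwise $p=(p\wedge q)\vee\bigvee_n(p\wedge x_n)$, so $p\wedge x_n\not\le q$ for some $n$. Replace $p$ by this element. Descending chains are treated dually.

The successive values of $p$ generate a filter disjoint from the ideal generated by the values of $q$. Extend this ideal to a prime ideal $I$ disjoint from the filter. For each ascending chain, either its limit is in $I$ or one of its terms is not. The dual holds for each descending chain. ∎

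**Lemma C.2 (Embedding into $\mathbb S$).** Let $T$ be a countable commutative monoid whose natural order is total, with greatest element $\top\ne0$. Assume:

- (A) Every nonzero element has a multiple equal to $\top$.
- (B) If there is no least nonzero element, then for every $q<\top$ there is $d\ne0$ with $q+d<\top$.

Then there is an additive order embedding $\mu\colon T\to\mathbb S$ with $\mu(0)=0$ and $\mu(\top)=1$ that preserves all existing limits of chains.

*Proof.* By (A), $x<x+d$ whenever $x<\top$ and $d\ne0$.

Suppose that $\varepsilon$ is a least nonzero element, and let $N$ be least with $N\varepsilon=\top$. For $x<\top$, take the largest $k$ with $k\varepsilon\le x$ and write $x=k\varepsilon+d$. Maximality forces $d=0$. So $T$ is finite, and $\mu(k\varepsilon)=k/N$ for $k\le N$ works.

Otherwise, every $x\ne0$ has some $y\ne0$ with $2y\le x$. Indeed, choose $0<y'<x$, write $x=y'+d$, and take $y=\min(y',d)$. Choose nonzero elements $\varepsilon_n$ with $\varepsilon_0<\top$ and $2\varepsilon_{n+1}\le\varepsilon_n$. Let $k_n(x)$ be the least $k$ with $x\le k\varepsilon_n$, and let $N_n=k_n(\top)$. Then $N_n>2^n$, and $k_n(j\varepsilon_n)=j$ for $j\le N_n$.

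For $s=k_n(x)+k_n(y)$, we have $\max(0,s-2)\,\varepsilon_n\le x+y\le s\varepsilon_n$. Hence

$$\min(N_n,s-2)\le k_n(x+y)\le\min(N_n,s),$$

and $s-2<N_n$ if $x+y<\top$. Let $\mu$ be the pointwise limit of a subsequence of $k_n/N_n$. Then $\mu$ is additive into $\mathbb S$, with $\mu(0)=0$ and $\mu(\top)=1$. Moreover, $\mu(x)+\mu(y)\le1$ whenever $x+y<\top$.

By (A), $\mu(d)>0$ for $d\ne0$. By (B), it follows that $\mu(q)<1$ for $q<\top$. Thus $\mu$ is strictly increasing. Finally, $2\mu(\varepsilon_{n+1})\le\mu(\varepsilon_n)$, so the image of $\mu$ is dense. An order embedding into $[0,1]$ with dense image preserves existing suprema and infima. ∎

*Proof of Theorem 4.2, necessity.* Gauges pull back along extensions, so it suffices to show that a supported domain $V$ is gaugeable. Fix $a\not\le b$ and countably many facts. Choose a countable set $S\subseteq V$ that

- contains $0,\top,a,b$ and all elements mentioned in these facts,
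- is closed under $+$ and $\wedge$, and
- contains, for all $x\le y$ in $S$, some $d$ with $x+d=y$.

*Step 1: the prime ideal.* Since addition preserves meets and joins,

$$x+y\le(x+(x\vee y))\wedge(y+(x\vee y))=(x\wedge y)+(x\vee y)\le2x\vee2y.$$

Hence $2(x\vee y)=2x\vee(x+y)\vee2y=2x\vee2y$, and doubling preserves countable joins. For $q\in S$, put

$$\eta_n(q)=\bigvee\{x\in S\mid2^nx\le q\}.$$

Then $2^n\eta_n(q)\le q$. The infimum $t$ of this descending chain satisfies $\infty t\le q$, so $q$ absorbs $t$. Thus $q+\eta_n(q)$ descends to $q$.

Take $I$ from Lemma C.1 for the following chains:

1. $(z+x_n)_n$, where $z\in S$ and $(x_n)$ occurs in one of the facts;
2. $(nx)_n$, where $x\in S$;
3. $(q+\eta_n(q))_n$, where $q\in S$.

*Step 2: a totally ordered quotient.* For $x,y\in S$, define

$$x\preceq y\iff\text{for all }z\in S:\ y+z\in I\text{ implies }x+z\in I.$$

This preorder extends $\le$ and is compatible with addition. To see that it is total, suppose that $y+z$ and $x+z'$ lie in $I$, but $x+z$ and $y+z'$ do not. The distributive laws give

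$$(x+z)\wedge(y+z')\le(x\wedge y)+(z\vee z')\le(y+z)\vee(x+z').$$

The right side is in $I$ and, by primality, the left side is not. This is a contradiction.

Let $\sim$ be the associated equivalence and $T=S/{\sim}$. The top class is $S\setminus I$, which differs from the class of $0$. If $x\preceq y$, then $x\wedge y\sim x$, by primality and the identity $(x\wedge y)+z=(x+z)\wedge(y+z)$. Writing $y=(x\wedge y)+d$ with $d\in S$ gives $y\sim x+d$. So $\preceq$ induces the natural order of $T$.

*Step 3: condition (A).* Suppose that $nx\in I$ for all $n$. By the chains in (2), $\infty x\in I$. For $z\in S\cap I$, the element $z\vee\infty x\in I$ absorbs $x$, and hence lies above $z+x$. Thus $z+x\in I$, which shows $x\sim0$.

*Step 4: condition (B).* Suppose that $T$ has no least nonzero element, and let $q\in S\cap I$. The case $q\sim0$ is immediate, so assume $0\prec q$. By the chains in (3), $q+\eta_n(q)\in I$ for some $n$.

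Repeated halving, as in Lemma C.2, gives $x\in S$ with $x\not\sim0$ and $2^nx\prec q$. Put $m=q\wedge2^nx$ and choose $d\in S$ with $m+d=q$. Since $m\prec q$, we have $d\not\sim0$. By Step 2, $y=x\wedge d\not\sim0$.

If $k<2^n$ and $ky\le q$, then $ky\le m$, and so $(k+1)y\le m+d=q$. By induction, $2^ny\le q$. Thus $y\le\eta_n(q)$ and $q+y\in I$, as required.

*Step 5: limits.* Let $(x_n)$ be a chain from the facts, with limit $x$. Suppose that it ascends and that $x_n\preceq y$ for all $n$. If $y+z\in I$, then all $x_n+z$ lie in $I$, so $x+z\in I$ by the chains in (1). Hence $x\preceq y$.

Suppose instead that it descends and that $y\preceq x_n$ for all $n$. If $x+z\in I$, then some $x_n+z$ lies in $I$, so $y+z\in I$. Hence $y\preceq x$. In both cases, $x$ is also the limit in $T$.

Compose $S\to T$ with the map from Lemma C.2 and extend it by $0$ outside $S$. This gauge respects the given facts, and $\mu(a)=1>\mu(b)$. ∎

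*Proof of Corollary 4.5.* Chains in a finite domain stabilize. So the domain is gaugeable if and only if every pair $a\not\le b$ has an additive gauge with $\mu(a)>\mu(b)$. Once we fix which sums saturate, this is a linear system with small integer coefficients and one strict inequality. If it is solvable, it has a rational solution of polynomial size. This gives membership in NP.

Choose such a gauge for each pair, with common denominator $N$. The set $X$ of their translates $\mu^m$ is finite. Repeat the construction of Appendix C.1 with the functions $X\to\{0,\frac1N,\dots,1\}$ and without identifications. ∎

## D Proofs of Section 5: Archimedean Domains

Let $W$ be Archimedean. A *functional* is an additive map $\nu\colon W\to[0,\infty]$ with $\nu(0)=0$. Functionals are monotone and closed under sums and positive real multiples. They form a compact Hausdorff space $Y$ under pointwise convergence.

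We use the following case of [17, Proposition 2.1]: *if $x\le ny$ for some $n$, and $\nu(x)<1$ for every functional with $\nu(y)=1$, then $(k+1)x\le ky$ for some $k\ge1$.*

**Lemma D.1 (Separation).** If $\nu(a)\le\nu(b)$ for all $\nu\in Y$, then $a\le b$. Consequently, if $a\not\le N^2b$ with $N\ge1$, some functional has $\nu(a)\ge N$ and $\nu(b)\le1/N$.

*Proof.* The map that is $0$ on elements below a multiple of $b$, and $\infty$ elsewhere, is a functional. So $a$ lies below a multiple of $b$. For $n\ge1$, apply the cited result to $x=na$ and $y=(n+1)b$. It gives $(k+1)n\,a\le k(n+1)\,b$ for some $k$. Since $W$ is Archimedean, $a\le b$. The second claim follows by rescaling a functional with $\nu(a)>N^2\nu(b)$. ∎

**Lemma D.2 (Generic Continuity).** For every chain $(x_n)$ with limit $x$, the functionals with $\nu(x_n)\to\nu(x)$ form a countable intersection of dense open subsets of $Y$.

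*Proof.* Use the metric $|\arctan r-\arctan s|$ on $[0,\infty]$. Let $O_\delta$ be the open set of those $\nu$ for which some $\nu(x_n)$ has distance less than $\delta$ from $\nu(x)$. By monotonicity, it suffices to show that every $O_\delta$ is dense.

Fix $\nu_0\in Y$ and a finite set $F\ni x$ on which $\nu_0$ is to be approximated. Put $F_0=\{f\in F\mid\nu_0(f)<\infty\}$ and $c=\sum F_0$.

*Case 1: $\nu_0(x)=\infty$.* If the chain descends, then $\nu_0\in O_\delta$. Suppose that it ascends. For every $N$, we have $x\not\le N^2c$, and hence $x_n\not\le N^2c$ for some $n$. Lemma D.1 gives $\nu'$ with $\nu'(x_n)\ge N$ and $\nu'(c)\le1/N$. For large $N$, the functional $\nu_0+\nu'$ lies in $O_\delta$ and is as close to $\nu_0$ on $F$ as required.

*Case 2: $\nu_0(x)<\infty$.* Then $x\in F_0$ and $x\le c$. Let $K\subseteq\mathbb R^{F_0}\times\mathbb R$ consist of the points $(\nu|_{F_0},r)$ such that, for some $n$, we have $\nu(c+x_n)<\infty$ and

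$$r\le\nu(x_n)\ \text{ (ascending chain)},\qquad r\ge\nu(x_n)\ \text{ (descending chain)}.$$

These conditions persist when $n$ grows, so $K$ is a convex cone. We claim that $p=(\nu_0|_{F_0},\nu_0(x))$ lies in its closure.

Otherwise, some linear form $\ell(y,r)=\sum_f\alpha_fy_f+\kappa r$ is nonpositive on $K$ and positive at $p$. The zero functional shows that $\kappa\ge0$ in the ascending case and $\kappa\le0$ in the descending case. From now on, we use only that $\ell(p)>0$ and that $\ell(\nu|_{F_0},\nu(x_n))\le0$ whenever $\nu(c+x_n)<\infty$. These points have nonnegative coordinates, so both properties survive a slight decrease of the coefficients. After rescaling, we may therefore assume that all coefficients are integers, with $\kappa\ge0$ or $\kappa<0$, respectively.

Put $A=\sum_{\alpha_f>0}\alpha_ff$ and $B=\sum_{\alpha_f<0}|\alpha_f|f$. For all $n$, Lemma D.1 gives

$$A+\kappa x_n+c\le B+c\ \text{ (ascending)},\qquad A+c\le B+|\kappa|x_n+c\ \text{ (descending)}.$$

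Indeed, functionals that are finite on $c+x_n$ satisfy the inequality by the choice of $\ell$, and all others are infinite on its right side. By bicontinuity, the inequality also holds with $x$ in place of $x_n$. Applying $\nu_0$ and cancelling the finite value $\nu_0(c)$ gives $\ell(p)\le0$. This contradiction proves the claim.

For a point $(\nu|_{F_0},r)$ of $K$, the value $\nu(x_n)$ lies between $r$ and $\nu(x)$ for all large $n$. So there is $\nu$ arbitrarily close to $\nu_0$ on $F_0$, with $\nu(x_n)$ arbitrarily close to $\nu(x)$ for all large $n$.

It remains to correct the values at $f\in F\setminus F_0$. For every $N$, we have $f\not\le N^2(c+x)$, and hence $f\not\le N^2(c+x_n)$ for some $n$. Lemma D.1 gives $\nu_f$ with $\nu_f(f)\ge N$ and $\nu_f(c+x_n)\le1/N$. Thus $\nu_f$ is at most $1/N$ on $F_0$ and on almost all terms of the chain. For large $N$, the functional $\nu+\sum_f\nu_f$ is the required element of $O_\delta$. ∎

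*Proof of Theorem 5.2.* Let $a\not\le b$ and fix countably many facts. By Lemma D.1, the open set $\{\nu\in Y\mid\nu(a)>\nu(b)\}$ is nonempty. By Lemma D.2 and Baire's theorem, it contains a functional $\nu$ that preserves all limits in these facts. Rescale it so that $\nu(b)<1$. Then $\mu=\min(1,\nu)$ respects the facts and has $\mu(a)>\mu(b)$. Theorem 4.2 provides the extension. ∎

*Proof of Corollary 5.3.* Let $W$ be any domain with an additive halving $h$. The map $h$ is monotone, and $h^j(2^jx)=x$. Let $a,b$ satisfy the premise of Definition 5.1, and fix $i$. Choose $k,l$ with $ka\le lb$ and $l/k<1+2^{-i}$. For large $j\ge i$,

$$2^ja\le\lceil2^j/k\rceil\,l\,b\le(2^j+2^{j-i})\,b.$$

Applying $h^j$ gives $a\le b+h^i(b)$. By Lemma A.1, the chain $(h^i(b))_i$ descends to an idempotent below $b$, which $b$ absorbs. Hence $a\le b$.

For an idempotent domain, take $h$ to be the identity. For a fair coin $m$, take $h=m\otimes(\cdot)$. ∎
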